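# Model Identification with Connected Symmetry Groups through a Single Incomplete Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivariant imaging learns a signal model without ground truth, using one rank-deficient linear operator and a symmetry of the model. Tachella, Chen and Davies conjectured that $m>2k+c+1$ generic measurements identify any $k$-dimensional signal set invariant under a compact group. Here $c$ is the largest ratio of multiplicity to dimension among the irreducible components of the action. They proved the cyclic case. We prove the conjectured bound for every connected compact group, including three-dimensional rotations. The proof extends to non-compact groups that are Zariski connected and act completely reducibly. Neither hypothesis can be dropped, and over this class the bound is optimal up to four measurements. We also show that learning the signal distribution removes the factor two: $m>k+c_{\max}+1$ suffices, where $c_{\max}$ is the largest multiplicity. For rotation-invariant models of spherical signals, $k+3$ measurements therefore determine the distribution at any bandwidth, while fewer than $k-3$ can fail.

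## I. Introduction

In many imaging systems, clean signals are never observed. The learner only sees measurements $Ax$, where $A$ has fewer rows than columns, so the data say nothing directly about the null space of $A$. Equivariant imaging [1] supplies the missing information through symmetry. If the signal model is invariant under a group $G$, the same data can be read as measurements taken by every operator $Ag$ with $g\in G$.

How many rows must $A$ have for these virtual operators to determine the model? Tachella, Chen and Davies [2] showed that $m\ge c$ is necessary and that $m>2k+c+1$ is generically sufficient for cyclic groups. They conjectured the same sufficient condition for all compact groups [2, Conjecture 10]. The difference matters for rotations of a volume, as in electron microscopy. There the guarantee from a cyclic subgroup grows with the angular resolution, whereas the conjectured one does not.

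We prove the conjectured bound for all connected compact groups and for a broad class of non-compact groups. We then show that the signal distribution is determined by $k+c_{\max}+2$ measurements, which can be too few to make $A$ injective on the signal set. Both results follow from a rank inequality for group representations. Connectedness makes the relevant ranks constant almost everywhere, and their integrality turns a quadratic Fourier estimate into an exact linear bound. Examples show how little the bounds and the hypotheses can be improved.

## II. Related Work

The obstruction to learning from one incomplete operator was recognized in blind compressed sensing [4]. AmbientGAN [5] avoids it by drawing the operator at random. The sensing theorems of [2] treat finitely many generic operators, and a single operator combined with a cyclic group. They are the closest work to ours, and we adopt their inferred set and their idea of classifying spurious signals by the rank of their residuals. The 2026 monograph [3] also states the sufficient condition for cyclic groups. In [2], the distribution is recovered through its support, so the requirement for distributions inherits the term $2k$.

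When the model is known, almost every operator is injective on it if $m>2k$ [6], and injective on a set of full probability if $m>k$ [7], [8]. Projected orbit recovery [9], [10] concerns an unknown model that consists of one orbit. Here both the true model and its competitors are nonparametric.

Our tools come from several sources. The rescaling in Theorem 2 is that of Kent and Tyler [11], and combining such a rescaling with a spectral estimate follows Forster [12]. Lemma 1 is a mutual-information form of the perturbed and regularized Brascamp–Lieb inequalities [13]–[15]. Its proof uses the flag argument of [13], scaling in the spirit of [16], and the I-MMSE identity [17]. The new ingredient is the rank inequality of Theorem 2, which supplies the constants that these tools need.

## III. System Model

### A. Measurement Model

Signals lie in a set $X\subset\mathbb R^n$ and are observed without noise through a known matrix $A\in\mathbb R^{m\times n}$. A known group $G\subset GL_n(\mathbb R)$ satisfies $gX=X$ for all $g\in G$. An abstract group is identified with its image under the action. "Almost every $A$" refers to Lebesgue measure, and the exceptional set may depend on the model.

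### B. Identification Problems

*Set identification.* From $AX$, the learner forms the inferred set
$$\hat X_A=\{v\in\mathbb R^n:\ Agv\in AX\ \text{ for all } g\in G\}.$$
This is the largest invariant set with image $AX$. We say that $A$ identifies $X$ if $\hat X_A=X$.

*Distribution identification.* Signals are drawn from a $G$-invariant Borel probability measure $P$, and the learner knows the law $A_\#P$ of the measurements. We say that $A$ identifies $P$ if no other invariant probability measure $Q$ on $\mathbb R^n$ satisfies $A_\#Q=A_\#P$. The competitor $Q$ need not be low-dimensional.

### C. Key Assumptions

1. The set $X$ has packing dimension at most $k$. Equivalently, for each $k'>k$ it lies in a countable increasing union of compact sets of upper box dimension below $k'$. This covers the bounded sets and cones of [2]. For distributions, $X$ is Borel and $P(X)=1$.
2. The Zariski closure $\mathbf G$ of $G$ in $GL_n(\mathbb C)$ is connected, and hence an irreducible variety.
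3. The action on $\mathbb C^n$ is a direct sum of irreducible representations.

Every connected compact group acting continuously satisfies Assumptions 2 and 3. Let $\rho_j$ be the distinct irreducible components, with dimensions $s_j$ and multiplicities $c_j$, and put
$$c=\max_j \frac{c_j}{s_j},\qquad c_{\max}=\max_j c_j .$$

Under these assumptions $\mathbf G$ is reductive, so it has a connected compact Zariski-dense subgroup $K$ [18]. We choose bases in which each $\rho_j$ is unitary on $K$. By Schur orthogonality, the entries of the matrices $\sqrt{s_j}\,\rho_j$ are orthonormal in $L^2(K)$. Since $K$ is a connected analytic manifold, every nonempty Zariski-open subset of $\mathbf G$ meets $K$ in a dense set.

## IV. Identification Theory for Connected Groups

We first state the result for sets. We then prove the rank inequality behind it and apply that inequality to distributions.

### A. Fundamental Identifiability

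**Theorem 1 (Identification of the Signal Set).** *Under Assumptions 1–3, almost every $A\in\mathbb R^{m\times n}$ identifies $X$ if*
$$m>2k+c+1 .$$

*Proof.* See Appendix C. ∎

This is the conjectured bound of [2]. Since $m>2k$, almost every $A$ is also injective on $X$ [6]. Thus $X$ is the only invariant set with image $AX$, and each signal is determined by its measurement.

### B. Rank Analysis

A point $v\in\hat X_A\setminus X$ comes with signals $x_g\in X$ whose residuals $gv-x_g$ are nonzero and lie in $\ker A$. If the residuals span a space with basis matrix $D\in\mathbb R^{n\times r}$, then $x_g=gv-D\alpha_g$ for some $\alpha_g\in\mathbb R^r$. The equation $AD=0$ imposes $mr$ conditions on $A$. We must therefore limit the freedom of $(v,D)$ when every $gv-D\alpha_g$ is confined to a small set.

Let $r\ge1$. Call an irreducible closed subvariety $\Omega\subset\mathbf G\times\mathbb C^r$ *admissible* if its projection to $\mathbf G$ is Zariski dense and its projection to $\mathbb C^r$ spans $\mathbb C^r$. For a representation $\rho$ of $\mathbf G$ on $V$ and a point $\omega=(g,\alpha)\in\Omega$, define
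$$B_\omega:V\oplus V^r\to V,\qquad B_\omega(v,D)=\rho(g)v-D\alpha .$$
The *rank* and *excess* of a subspace $W\subset V\oplus V^r$ are
$$\operatorname{rk}W=\max_{\omega\in\Omega}\dim B_\omega W,\qquad e(W)=\dim W-(r+1)\operatorname{rk}W .$$
The maximum is attained on a dense open subset of $\Omega$. Finally, set $\theta_1=0$ and $\theta_r=\lfloor\sqrt r\rfloor$ for $r\ge2$, so that
$$\theta_r\le\min\{r-1,\ r/2\}. \tag{1}$$

**Theorem 2 (Rank Inequality).** *Let $\Omega$ be admissible and let $V=\mathbb C^n$. If $Y\subset V$ and $W\subset V\oplus V^r$ are subspaces with $0\oplus Y^r\subset W$, then*
$$e(W)\le\min\big\{c_{\max}\,r,\ \ c\,r+\theta_r(\operatorname{rk}W-\dim Y)\big\}.$$

*Proof.* Let $e_j$ be the largest excess of a subspace when the representation is $\rho_j$. It is a nonnegative integer. Steps 1–3 show that
$$\sum_j e_j^2\le r,\qquad\text{and}\qquad e_j=0\ \text{ if } r=1 \text{ and } s_j\ge2. \tag{2}$$

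*Step 1 (Sampling and rescaling).* We choose points $(g_i,\alpha_i)\in\Omega$ such that the $g_i$ lie in $K$ and are equidistributed there, and any $r$ of the $\alpha_i$ are linearly independent.

To do so, proceed inductively. The independence requirement removes finitely many proper closed subsets of $\Omega$. By Chevalley's theorem, the projection of what remains contains a nonempty Zariski-open subset of $\mathbf G$. We can therefore take $g_i\in K$ within $1/i$ of the $i$th term of a fixed equidistributed sequence.

Fix $N>r(r+1)$. For positive definite $r\times r$ matrices $M$, let
$$\Phi(M)=\frac{r+1}{N}\sum_{i=1}^N\log(1+\alpha_i^*M\alpha_i)-\log\det M .$$
By independence, there is $\gamma>0$ such that every unit vector $u$ has $|u^*\alpha_i|^2\ge\gamma$ for at least $N-r$ indices. Hence
$$\Phi(M)\ge(r+1)(1-r/N)\log\big(1+\gamma\lambda_{\max}(M)\big)-\log\det M .$$
The coefficient of the first logarithm exceeds $r$. So $\Phi\to\infty$ as $M$ leaves compact subsets of the positive definite cone, and $\Phi$ has a minimizer $M$. Put
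$$\beta_i=M^{1/2}\alpha_i,\qquad t_i=\frac1{1+|\beta_i|^2},\qquad p_i=\frac{(r+1)t_i}{N}.$$
Stationarity gives the first identity below. The second follows from its trace and from $\sum_ip_i(1+|\beta_i|^2)=r+1$:
$$\sum_ip_i\beta_i\beta_i^*=I_r,\qquad\sum_ip_i=1. \tag{3}$$
Let $f_i=Np_i\beta_i\in\mathbb C^r$. Then $|f_i|^2=(r+1)^2t_i(1-t_i)$, and the $t_i$ have mean $1/(r+1)$. By concavity,
$$\frac1N\sum_i|f_i|^2\le r. \tag{4}$$
When $r=1$, we also have $|f_i|\le1$ for every $i$.

*Step 2 (Fourier estimate).* Let $W$ attain $e_j$. In the coordinates $(v,DM^{-1/2})$, which we again call $(v,D)$, the sampled maps are $b_i(v,D)=\rho_j(g_i)v-D\beta_i$. They satisfy $\|b_i\|^2=1+|\beta_i|^2$. If $\Pi_W$ is the orthogonal projector onto $W$ in these coordinates, then
$$\sum_ip_i\|b_i\Pi_W\|_F^2\le(r+1)\operatorname{rk}W. \tag{5}$$
Let $F_j$ be the $rs_j\times s_j$ matrix with blocks $\frac1N\sum_i\overline{f_{i,a}}\,\rho_j(g_i)$ for $a=1,\dots,r$. By (3),
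$$\sum_ip_i|b_i(v,D)|^2=|v|^2+\|D\|_F^2-2\operatorname{Re}\langle F_jv,D\rangle .$$
The positive eigenvalues of the Hermitian form $2\operatorname{Re}\langle F_jv,D\rangle$ are the nonzero singular values of $F_j$, of which there are at most $s_j$. Its trace on $W$ is thus at most $\sqrt{s_j}\|F_j\|_F$. Taking the trace on $W$ and using (5) gives
$$e_j\le\sqrt{s_j}\,\|F_j\|_F. \tag{6}$$
As $N\to\infty$, the empirical Gram matrix of the entries of all the $\sqrt{s_j}\rho_j$ tends to the identity. Bessel's inequality and (4) give $\sum_js_j\|F_j\|_F^2\le(1+o(1))r$. This proves the first part of (2).

*Step 3 (The case $r=1$).* Suppose that $r=1$ and $e_j\ge1$. The matrix coefficient $\varphi_N(g)=\sqrt{s_j}\operatorname{tr}(F_j^*\rho_j(g))/\|F_j\|_F$ has unit norm in $L^2(K)$. By (6),
$$1\le\sqrt{s_j}\|F_j\|_F=\frac1N\sum_i\overline{f_i}\,\varphi_N(g_i)\le\frac1N\sum_i|\varphi_N(g_i)| .$$
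A subsequence of the $\varphi_N$ converges uniformly on $K$ to a matrix coefficient $\varphi$ of $\rho_j$ with $\int|\varphi|\ge1=\int|\varphi|^2$. Thus $|\varphi|=1$ on $K$.

On $K$, the conjugate $\bar\varphi$ equals a matrix coefficient $\varphi'$ of the dual representation. By Zariski density, $\varphi\varphi'=1$ on $\mathbf G$. Rosenlicht's theorem [19] states that a nowhere vanishing regular function on a connected algebraic group is a constant multiple of a one-dimensional character. By Schur orthogonality, $\rho_j$ is that character, so $s_j=1$. This completes (2).

*Step 4 (Passing to irreducible factors).* Now take $W$ and $Y$ as in the statement. Choose subrepresentations $0=V_0\subset V_1\subset\dots\subset V_q=V$ with irreducible quotients. Let $W_i$ be the image of $W\cap V_i^{r+1}$ in $(V_i/V_{i-1})^{r+1}$, and let $Y_i$ be the image of $Y\cap V_i$ in $V_i/V_{i-1}$. Their dimensions sum to $\dim W$ and $\dim Y$, respectively, and $0\oplus Y_i^r\subset W_i$.

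The map $B_\omega$ sends $W\cap V_i^{r+1}$ into $(B_\omega W)\cap V_i$. Hence $\sum_i\dim B_\omega W_i\le\dim B_\omega W$. Since $\Omega$ is irreducible, one point $\omega$ attains all these ranks at once, so $\sum_i\operatorname{rk}W_i\le\operatorname{rk}W$. Writing $\ell_i=\operatorname{rk}W_i-\dim Y_i\ge0$, we obtain
$$e(W)\le\sum_ie(W_i)\le\sum_jc_je_j,\qquad\sum_i\ell_i\le\operatorname{rk}W-\dim Y. \tag{7}$$
Integrality gives $\sum_je_j\le\sum_je_j^2\le r$, which proves the bound $c_{\max}r$. If $r=1$, then (2) allows at most one nonzero $e_j$, and that one has $e_j=s_j=1$. So $e(W)\le c$, and the theorem holds for $r=1$.

*Step 5 (The case $r\ge2$).* Let $\mathcal A$ be the span of the $r$ coordinates of $\alpha$, viewed as functions on $\Omega$. Let $\mathcal M_j$ be the span of the entries of $\rho_j$, viewed in the same way, and put $r_j=\dim(\mathcal A\cap\mathcal M_j)$. Since $\Omega$ projects densely to $\mathbf G$, the entries of all the $\rho_j$ remain linearly independent on $\Omega$. In particular, $\sum_jr_j\le r$.

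We claim that a factor of type $\rho_j$ satisfies
$$e(W_i)\le r_j/s_j+\theta_r\ell_i. \tag{8}$$
If $\ell_i\ge1$, this follows from $e(W_i)\le e_j\le\theta_r$.

If $\ell_i=0$, then $B_\omega W_i=Y_i$ whenever $\alpha\ne0$, and so $B_\omega W_i\subset Y_i$ on all of $\Omega$. Let $V'$ be the projection of $W_i$ to its first component, and write $p=\dim V'$ and $y=\dim Y_i$. An element $(0,D)$ of $W_i$ has $D\in Y_i^r$, because the vectors $\alpha$ span $\mathbb C^r$. Therefore $\dim W_i=p+ry$ and $e(W_i)=p-y$.

For $(v,D)\in W_i$ and a functional $\lambda$ vanishing on $Y_i$, the function $\lambda(\rho_j(g)v)=\lambda(D\alpha)$ belongs to $\mathcal A\cap\mathcal M_j$. These functions span a space of dimension $p(s_j-y)$. Since $p\le s_j$,
$$p-y\le p(s_j-y)/s_j\le r_j/s_j .$$
This proves (8). Summing (8) over the factors and using (7) finishes the proof. ∎

**Remark 1.** Without connectedness, ranks can differ between components of the group. The excess is then an average that need not be an integer, and $\sum_je_j^2\le r$ no longer implies $\sum_je_j\le r$.

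### C. Distribution Learning

**Theorem 3 (Identification of the Signal Distribution).** *Under Assumptions 1–3, almost every $A\in\mathbb R^{m\times n}$ identifies $P$ if*
$$m>k+1+\min\{c_{\max},\ c+k/2\}.$$

*Proof.* See Appendix C. ∎

The saving has a simple cause. For a spurious set, the signals $x_g$ may be chosen after seeing $A$. For a spurious distribution, each $x_g$ must have law $P$ whatever $A$ is. Whenever a one-dimensional component has the largest multiplicity, we have $c_{\max}=c$, and the condition becomes $m>k+c+1$.

### D. Special Cases and Limits

**Corollary 1 (Rotations and Warps).** *Under Assumption 1, the following hold for almost every $A$.*

1. *Let $SO(3)$ act on volumes with $R$ radial shells and spherical harmonics of degree at most $L$. Then $m>2k+R+1$ identifies $X$, and $m>k+R+1$ identifies $P$.*
2. *Let the area-preserving warps $SL_2(\mathbb R)$ act on the moments of order at most $L$ of a planar image. Then $m>2k+2$ identifies $X$.*

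*Proof.* In the first case, degree $j$ has $s_j=2j+1$ and $c_j=R$, so $c=c_{\max}=R$. In the second, $\mathbf G$ is the image of the connected group $SL_2(\mathbb C)$. The moments of order $j$ form its irreducible representation of dimension $j+1$, so $c=1$. ∎

**Proposition 1 (Sharpness and Necessity of the Assumptions).**

1. *For all integers $k,c\ge1$, there are a circle action with ratio $c$ and an invariant set of dimension at most $k$ that almost every $A$ with $m\le2k+c-3$ fails to identify.*
2. *Let $G\subset O(n)$ be compact, and let $P$ be the standard Gaussian on an invariant subspace of dimension $k$. No $A$ with $m<k-\dim G$ identifies $P$.*
3. *Theorem 1 fails without Assumption 2.*
4. *Without Assumption 3, a line can require $m=n$ generic measurements, even though the operators $Ag$ have no common null vector when $m=1$.*

*Proof.* For $m<n$ and almost every $A$, the kernel of $A$ is not contained in a given finite union of proper subspaces. We use this in Cases 1, 3 and 4.

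*Case 1.* Let $g_\phi(a,b)=(a,(e^{ij\phi}b_j)_{j=1}^{k-1})$ on $\mathbb R^c\oplus\mathbb C^{k-1}$, so that $n=2k+c-2$. Let $X=G\cdot(0\oplus(i\mathbb R)^{k-1})$, which has dimension at most $k$. Choose $z=(a,b)\in\ker A$ with $a\ne0$, and put $v=(a,\bar b)\notin X$. Then
$$g_\phi v-z=g_{\phi/2}\Big(0,\ \big(e^{ij\phi/2}\bar b_j-e^{-ij\phi/2}b_j\big)_j\Big)\in X,$$
so $v\in\hat X_A$.

*Case 2.* Work in the invariant subspace, and let $H$ be the projection of the row space of $A$ onto it. The semialgebraic set $GH$ has dimension at most $m+\dim G<k$, so a nonzero real polynomial vanishes on it. Averaging its square over $\pm G$ gives a nonzero, even, invariant polynomial $q$ that vanishes on $H$. For a nonzero smooth radial function $\psi$ of compact support, $q(-i\nabla)\psi$ is nonzero, real and invariant, and its Fourier transform vanishes on $H$. Adding a small multiple of it to the Gaussian density gives $Q\ne P$ with $A_\#Q=A_\#P$.

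*Case 3.* Let $G$ act on $(\mathbb R^c)^4$ by the sign patterns $(+,+,+,+)$, $(+,+,-,-)$, $(+,-,+,-)$ and $(+,-,-,+)$. Let $X$ be the union of the four blocks, so $k=c$. For $z\in\ker A\setminus X$, put $v=(-z_1,z_2,z_3,z_4)\notin X$. Then $v-z\in X$, and $gv+z\in X$ for the other three group elements. Identification fails at $m=4c-1$, which exceeds $2k+c+1$ when $c\ge3$.

*Case 4.* Let $u$ be a unit vector, $G=\{I+ub^\top:b\perp u\}$ and $X=\mathbb Ru$. If $Au\ne0$, the operators $Ag$ have no common null vector. Yet every $v\in\ker A$ satisfies $Agv=(b^\top v)Au\in AX$. ∎

## V. Numerical Illustration

Table I evaluates the bounds for the rotation action in Corollary 1. Its entries come from the formulas, not from simulations. Every cyclic subgroup of $SO(3)$ preserves an axis, and so fixes one harmonic of each degree on each shell. The cyclic theorem of [2] therefore gives at best $m>2k+R(L+1)+1$.

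**Table I. Smallest $m$ covered by each guarantee, for $k=20$.**

| $R$ | $L$ | $n$ | Cyclic bound [2] | Theorem 1 (set) | Theorem 3 (distribution) |
|---|---|---|---|---|---|
| 1 | 31 | 1,024 | 74 | 43 | 23 |
| 16 | 31 | 16,384 | 554 | 58 | 38 |
| 64 | 63 | 262,144 | 4,138 | 106 | 86 |

The new guarantees do not depend on $L$. For spherical signals ($R=1$), Theorem 3 and Proposition 1 place the worst-case threshold for distributions between $k-3$ and $k+3$ whenever $k$ is the dimension of an invariant subspace.

## VI. Conclusion

We proved the conjectured condition $m>2k+c+1$ for all connected compact groups, and more generally for Zariski-connected groups that act completely reducibly. For distributions, $m>k+c_{\max}+1$ suffices. These results concern exact identification and give no finite-sample rates. We leave open whether $c$ can always replace $c_{\max}$ in the bound for distributions, and which finite groups satisfy the bound of Theorem 1.

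## References

[1] D. Chen, J. Tachella, and M. Davies, "Equivariant imaging: Learning beyond the range space," in *Proc. ICCV*, 2021.

[2] J. Tachella, D. Chen, and M. Davies, "Sensing theorems for unsupervised learning in linear inverse problems," *J. Mach. Learn. Res.*, vol. 24, no. 39, pp. 1–45, 2023. Numbering follows arXiv:2203.12513.

[3] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[4] S. Gleichman and Y. C. Eldar, "Blind compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] A. Bora, E. Price, and A. G. Dimakis, "AmbientGAN: Generative models from lossy measurements," in *Proc. ICLR*, 2018.

[6] T. Sauer, J. A. Yorke, and M. Casdagli, "Embedology," *J. Stat. Phys.*, vol. 65, 1991.

[7] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler, "Lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

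[8] K. Barański, Y. Gutman, and A. Śpiewak, "A probabilistic Takens theorem," *Nonlinearity*, vol. 33, 2020.

[9] Z. Fan, R. R. Lederman, Y. Sun, T. Wang, and S. Xu, "Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM," arXiv:2107.01305, 2021.

[10] A. Balanov, T. Bendory, and D. Edidin, "Group-invariant moments under tomographic projections," arXiv:2604.08330, 2026.

[11] J. T. Kent and D. E. Tyler, "Redescending M-estimates of multivariate location and scatter," *Ann. Statist.*, vol. 19, 1991.

[12] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[13] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[14] J. Bennett, N. Bez, T. C. Flock, and S. Lee, "Stability of the Brascamp–Lieb constant and applications," *Amer. J. Math.*, vol. 140, 2018.

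[15] D. Maldague, "Regularized Brascamp–Lieb inequalities and an application," *Q. J. Math.*, vol. 73, 2022.

[16] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "Algorithmic and optimization aspects of Brascamp–Lieb inequalities, via operator scaling," *Geom. Funct. Anal.*, vol. 28, 2018.

[17] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[18] A. L. Onishchik and E. B. Vinberg, *Lie Groups and Algebraic Groups*. Springer, 1990.

[19] M. Rosenlicht, "Toroidal algebraic groups," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[20] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.

## Appendix A: From Subspaces to Information

**Lemma 1.** *Let $\Lambda_g$, $g\in S$, be finitely many linear maps on $\mathbb R^d$. Suppose that $\kappa\ge0$ and weights $p_g\ge0$ satisfy*
$$\dim W\le\kappa+\sum_gp_g\dim\Lambda_gW\quad\text{for every subspace }W. \tag{9}$$
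*For every $\varepsilon>0$, there are $\eta>0$ and $M\succ0$ with the following property. Let $(w,(x_g)_{g\in S})$ be a bounded random element of $\mathbb R^d\times(\mathbb R^n)^S$, any two of whose values satisfy*
$$|\Lambda_g(w-w')|\le\eta|w-w'|+2|x_g-x_g'|\quad\text{for all } g. \tag{10}$$
*Let $\xi_g$ be the cube of the $\delta$-grid containing $x_g$. Let $y=w+\delta M^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then, as $\delta\to0$,*
$$I(w;y)\le(\kappa+\varepsilon)\log(1/\delta)+\sum_gp_gI(\xi_g;y)+O(1).$$

*Proof.* Regard each $\Lambda_g$ as a map onto its range. Given $M\succ0$, let $\Pi_g$ be the orthogonal projector onto the row space of $\Lambda_gM^{1/2}$.

*Choice of $M$.* We claim that some $M$ satisfies
$$\operatorname{tr}H\le\kappa+\frac\varepsilon2+\sum_gp_g\operatorname{tr}(\Pi_gH)\quad\text{whenever }0\preceq H\preceq I. \tag{11}$$
Suppose not. Put $h=\varepsilon/(2d)$, $M_0=I$ and $M_{i+1}=M_i^{1/2}(I+hH_i)M_i^{1/2}$, where $H_i$ violates (11) at $M_i$. Then $I\preceq M_i\preceq e^{ih}I$. Define
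$$\Psi(M)=\sum_gp_g\log\det(\Lambda_gM\Lambda_g^\top)-\log\det M .$$
Since $x-x^2/2\le\log(1+x)\le x$ for $x\ge0$,
$$\Psi(M_{i+1})-\Psi(M_i)\le h\sum_gp_g\operatorname{tr}(\Pi_gH_i)-h\operatorname{tr}H_i+\frac{dh^2}2\le-h\Big(\kappa+\frac\varepsilon4\Big). \tag{12}$$

Let $\lambda_1\ge\dots\ge\lambda_d\ge1$ be the eigenvalues of $M_i$, and put $\lambda_{d+1}=1$. Pass to a subsequence along which the corresponding orthonormal eigenbases converge to $u_1,\dots,u_d$. Let $W_a=\operatorname{span}(u_1,\dots,u_a)$ and $J_g=\{a:\Lambda_gu_a\notin\Lambda_gW_{a-1}\}$.

The vectors $\Lambda_gu_a$ with $a\in J_g$ form a basis of the range of $\Lambda_g$. Along the subsequence, the Cauchy–Binet formula thus gives $\log\det(\Lambda_gM_i\Lambda_g^\top)\ge\sum_{a\in J_g}\log\lambda_a-O(1)$. Summation by parts and (9) yield
$$\Psi(M_i)\ge\sum_{a=1}^d\Big(\sum_gp_g\dim\Lambda_gW_a-a\Big)\log\frac{\lambda_a}{\lambda_{a+1}}-O(1)\ge-\kappa ih-O(1).$$
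This contradicts (12), so (11) holds for some $M$.

*Information bound.* Put $u=M^{-1/2}w$ and $y_t=\sqrt t\,u+\zeta$. For $T=\delta^{-2}$, the vector $y_T$ is an invertible linear function of $y$. Let
$$\Sigma(t)=\mathbb E\operatorname{Cov}(u\mid y_t),\qquad\Sigma_g(t)=\mathbb E\operatorname{Cov}(u\mid y_t,\xi_g).$$
Then $0\preceq\Sigma_g\preceq\Sigma\preceq I/t$, where the last bound comes from the estimator $y_t/\sqrt t$. The I-MMSE identity [17], applied with and without conditioning on $\xi_g$, gives
$$I(w;y)=\frac12\int_0^T\operatorname{tr}\Sigma\,dt,\qquad I(\xi_g;y)=\frac12\int_0^T\operatorname{tr}(\Sigma-\Sigma_g)\,dt. \tag{13}$$
The second equality also uses $I(w;y)=I(\xi_g;y)+I(w;y\mid\xi_g)$.

Take two conditionally independent copies of $(u,x_g)$ given $(y_t,\xi_g)$. Their signals lie in one grid cube, so (10) gives $|\Pi_g(u-u')|\le C(\eta|u-u'|+\delta)$. Consequently,
$$\operatorname{tr}(\Pi_g\Sigma_g)=\tfrac12\mathbb E|\Pi_g(u-u')|^2\le C'(\eta^2/t+\delta^2),$$
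with constants independent of $\eta$, $\delta$ and $t$. Applying (11) to $H=t\Sigma(t)$, we obtain
$$\operatorname{tr}\Sigma\le\frac{\kappa+\varepsilon/2+C''\eta^2}{t}+C''\delta^2+\sum_gp_g\operatorname{tr}(\Sigma-\Sigma_g).$$
Choose $\eta$ so that $C''\eta^2\le\varepsilon/2$, and integrate over $[1,T]$. Since $w$ is bounded, the interval $[0,1]$ contributes $O(1)$ to (13). ∎

## Appendix B: Random Spurious Signals

Fix a countable dense subset $\Gamma\subset G$. It is Zariski dense in $\mathbf G$. A *configuration* is a point $\chi=(v,(x_g)_{g\in\Gamma})$ of $\mathbb R^n\times(\mathbb R^n)^\Gamma$, and its *residuals* are $z_g=gv-x_g$.

**Lemma 2.** *Let $X_1\subset X_2\subset\cdots$ be compact sets of upper box dimension below $k$. Let $(A,\chi)$ be random, with $A$ uniform on a bounded set of positive measure. Suppose that, almost surely, $x_g\in\bigcup_lX_l$ and $Az_g=0$ for all $g\in\Gamma$. Suppose also that with positive probability all residuals are nonzero. Then*
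$$m\le2k+c+1 .$$
*If, in addition, each $x_g$ is independent of $A$, then*
$$m\le k+1+\min\{c_{\max},\ c+k/2\}.$$

*Proof.*

*Step 1 (A base point).* For a finite set $S\subset\Gamma$ and integers $r,l$, let $\mathcal C(S,r,l)$ be the Borel set of tuples $(v,(x_g)_{g\in S})$ whose signals lie in $X_l$ and whose residuals span a space of dimension $r$. There are countably many such sets, and a finite Borel measure on a Euclidean space is concentrated on its support. We can therefore fix an outcome $\chi^0$, with all signals in $\bigcup_l X_l$ and all residuals nonzero, that has the following property:

> If $\chi^0|_S\in\mathcal C(S,r,l)$, then every neighborhood of $\chi^0|_S$ in $\mathcal C(S,r,l)$ contains $\chi|_S$ with positive probability.

The Zariski closure of $\{(g,z_g^0):g\in\Gamma\}$ in $\mathbf G\times\mathbb C^n$ has finitely many irreducible components. Since $\mathbf G$ is irreducible, one component $\Omega$ projects densely to $\mathbf G$. Let $\Gamma'$ index the points that lie in $\Omega$. These points are Zariski dense in $\Omega$.

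Let $Z=\operatorname{span}_{\mathbb R}\{z_g^0:g\in\Gamma'\}$ and $r=\dim Z\ge1$. Let $U\in\mathbb R^{n\times r}$ be an orthonormal basis matrix of $Z$, and put $\Pi=I-UU^\top$. In the coordinates $\alpha=U^\top z$, the variety $\Omega$ is admissible. Write $\alpha_g^0=U^\top z_g^0$.

*Step 2 (A subspace inequality).* On $E=\mathbb R^n\oplus(Z^\perp)^r$, define
$$\Lambda_g(v,D)=\Pi gv-D\alpha_g^0\qquad(g\in\Gamma').$$
For a subspace $W\subset E$, let $\ell(W)=\max_{\omega\in\Omega}\dim\Pi B_\omega W_{\mathbb C}$, where the subscript denotes complexification. The space $W_{\mathbb C}+(0\oplus Z_{\mathbb C}^r)$ has dimension $\dim W+r^2$ and rank $\ell(W)+r$. Its excess is therefore $\dim W-r-(r+1)\ell(W)$. Theorem 2 with $Y=Z_{\mathbb C}$ gives
$$\dim W\le(1+a)r+b\,\ell(W) \tag{14}$$
for each of the two pairs
$$(a,b)=(c,\ r+1+\theta_r),\qquad(a,b)=(c_{\max},\ r+1). \tag{15}$$
Fix one pair and fix $\varepsilon>0$.

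Let $\mathcal P$ be the space of restrictions to $\Omega$ of polynomials of degree at most $n$ in $(g,\alpha)$, and let $q=\dim\mathcal P$. Choose a list of $N$ points indexed by $\Gamma'$ such that any $q$ of their evaluation functionals on $\mathcal P$ are independent. This is possible because each new point need only avoid finitely many proper closed subsets of $\Omega$.

A nonzero element of $\mathcal P$ vanishes at fewer than $q$ entries of the list. Applying this to a nonzero minor of order $\ell(W)$ shows that the average of $\dim\Lambda_gW$ over the list is at least $\ell(W)-nq/N$, for every $W$. Applying it to linear forms in $\alpha$ shows that the listed residuals span $Z$ when $N\ge q$.

For large $N$, inequality (14) thus gives (9) on a finite set $S\subset\Gamma'$, with
$$\kappa=(1+a)r+\varepsilon,\qquad\sum_{g\in S}p_g=b .$$
Take $\eta$ and $M$ from Lemma 1, and choose $l$ such that $\chi^0|_S\in\mathcal C(S,r,l)$.

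*Step 3 (Localization).* For tuples in $\mathcal C(S,r,l)$ near $\chi^0|_S$, the residuals span the column space of $U+D$ for a unique $D\in(Z^\perp)^r$. Explicitly, $U+D=H(U^\top H)^{-1}$, where the columns of $H$ are $r$ residuals that are independent at the base point. Hence $D$ is continuous and vanishes at the base point. Moreover,
$$A(U+D)=0,\qquad\Pi z_g=D\alpha_g\quad\text{with }\alpha_g=U^\top z_g .$$
Put $w=(v,D)$. For two such tuples, write $\Delta$ for the unprimed quantity minus the primed one. Subtracting the identities $\Pi z_g=D\alpha_g$ gives
$$\Lambda_g\Delta w=\Pi\Delta x_g+\Delta D\,(\alpha_g-\alpha_g^0)+D'U^\top(g\Delta v-\Delta x_g).$$
Thus (10) holds on a sufficiently small bounded neighborhood of the base point. Condition on this neighborhood, which has positive probability by Step 1. All information quantities below refer to the conditioned law.

With $y$ and $\xi_g$ as in Lemma 1, put $\tau=\log(1/\delta)$ and $J=\max_{g\in S}I(\xi_g;y)$. For small $\delta$, the set $X_l$ meets at most $\delta^{-k}$ grid cubes. Hence
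$$J\le k\tau,\qquad I(w;y)\le\big((1+a)r+2\varepsilon\big)\tau+bJ+O(1). \tag{16}$$

*Step 4 (Information about the operator).* Let $\hat D\in(Z^\perp)^r$ be the second component of $y$, and let $U_\perp$ be an orthonormal basis matrix of $Z^\perp$. Given $y$, the map $A\mapsto(A(U+\hat D),AU_\perp)$ preserves volume.

Its first block equals $A(\hat D-D)$, which has $mr$ entries, each with second moment $O(\delta^2)$. Its second block is bounded. The Gaussian bound on differential entropy therefore gives
$$h(A\mid y)\le-mr\tau+O(1). \tag{17}$$
The conditioned law of $A$ has a bounded density, so $h(A)\ge-O(1)$. By data processing,
$$I(w;y)\ge I(A;y)\ge mr\tau-O(1).$$
Compare this with (16), and let $\delta\to0$ and then $\varepsilon\to0$. The integer $r$ does not depend on $\varepsilon$, so $mr\le(1+a)r+bk$. The first pair in (15) has $b\le2r$ by (1). Hence $m\le2k+c+1$.

*Step 5 (Independent signals).* Suppose each $x_g$ was independent of $A$ before conditioning. Let $\mu$ and $\mu'$ be the laws of $\xi_g$ before and after conditioning. The conditioned joint density of $(A,\xi_g)$ is at most $C\mu(\xi_g)$, with $C$ independent of $\delta$. It follows that
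$$h(A\mid\xi_g)\ge-\log C+\mathrm{KL}(\mu'\,\|\,\mu)\ge-\log C .$$
Together with (17), this gives $I(w;y\mid\xi_g)\ge I(A;y\mid\xi_g)\ge mr\tau-O(1)$. For the element $g$ attaining $J$,
$$I(w;y)=J+I(w;y\mid\xi_g)\ge J+mr\tau-O(1).$$
Now (16) yields $mr\le(1+a)r+(b-1)k$. By (1), the two pairs in (15) give $m\le 3k/2+c+1$ and $m\le k+c_{\max}+1$. ∎

## Appendix C: Proofs of Theorems 1 and 3

The hypotheses on $m$ are strict. We may therefore increase $k$ slightly and assume that $X\subset X'=\bigcup_lX_l$, with the $X_l$ as in Lemma 2.

We use the Jankov–von Neumann selection theorem [20] in the following form. If $\mathcal S$ is a Polish space and $\mathcal R\subset\mathbb R^{m\times n}\times\mathcal S$ is Borel, then the projection of $\mathcal R$ to $\mathbb R^{m\times n}$ is Lebesgue measurable, and on it there is a Lebesgue measurable map whose graph lies in $\mathcal R$.

*Proof of Theorem 1.* Let $\mathcal R$ be the Borel set of pairs $(A,\chi)$ such that $x_g\in X'$, $Az_g=0$ and $z_g\ne0$ for all $g\in\Gamma$. Suppose its projection has positive measure. Draw $A$ uniformly from a bounded subset of positive measure, and select $\chi$ measurably. Lemma 2 gives $m\le2k+c+1$, a contradiction. The projection is therefore null.

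Now suppose $v\in\hat X_A\setminus X$. For each $g\in\Gamma$, choose $x_g\in X$ with $Ax_g=Agv$. Invariance of $X$ gives $gv\notin X$, so every residual is nonzero. Thus $A$ belongs to the null projection. Since $X\subset\hat X_A$ always holds, almost every $A$ identifies $X$. ∎

*Proof of Theorem 3.* Let $\mathcal R$ be the Borel set of pairs $(A,\pi)$, where $\pi$ is a probability law on configurations such that:

- each $x_g$ has law $P$;
- $Az_g=0$ for all $g$, almost surely;
- with positive probability, all residuals are nonzero.

Suppose its projection has positive measure. Draw $A$ as before, select $\pi_A$ measurably, and draw $\chi$ from $\pi_A$. Each $x_g$ has conditional law $P$ given $A$, so it is independent of $A$. This contradicts the second conclusion of Lemma 2. The projection is therefore null.

We also use the probabilistic embedding theorem [8]. It states that if $P$ is carried by a Borel set of Hausdorff dimension below $m$, then almost every $A$ is injective on some Borel set $X_A$ with $P(X_A)=1$. It applies here because Hausdorff dimension is at most packing dimension and $k<m$. Fix an $A$ outside both null sets.

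Let $Q$ be invariant with $A_\#Q=A_\#P$, and draw $v\sim Q$. Given $v$, draw the $x_g$ independently from the conditional laws $P(\,\cdot\mid Ax=Agv)$. Since $Agv$ has law $A_\#P$, each $x_g$ has law $P$ and $Az_g=0$ almost surely. By the choice of $A$, almost surely some residual vanishes. For any Borel set $B$ with $P(B)=0$, invariance of $P$ then gives
$$Q(B)\le\sum_{g\in\Gamma}\Pr(x_g\in gB)=\sum_{g\in\Gamma}P(gB)=0 .$$
In particular, $Q(X_A)=1$. For every compact $C\subset X_A$, injectivity on $X_A$ yields
$$Q(C)=(A_\#Q)(AC)=(A_\#P)(AC)=P(C).$$
By inner regularity, $Q=P$. ∎
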